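# WHICH DATA CAN THE RIEMANNIAN BARZILAI-BORWEIN METHOD TELL APART? THE KARCHER COST AND THE CHOLESKY PIVOTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when two distributions of positive definite matrices, with finite second moments, give the same Riemannian Barzilai-Borwein iterates for the Karcher mean from every starting point. For complex Hermitian matrices this happens exactly when, in every orthonormal basis, the logarithms of the Cholesky pivots have equal means, and total variances differing by a constant independent of the basis. For real matrices, the normalized $2\times2$ pivot blocks must also have equal laws. Among matrices of size at least two, the Karcher cost determines every distribution, up to rescaling the matrices, only in the real $2\times2$ case. For unitarily invariant Hermitian data we obtain an explicit formula for the cost. If the expected first and last logarithmic pivots differ by less than $2$, the formula shows that the method without line-search decreases both cost and error from the second step on, whatever the starting point.

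*Key words.* Karcher mean; Barzilai-Borwein algorithm; Cholesky factorization; inverse problem; positive definite matrix.

## 1. Introduction.

The Karcher mean of positive definite matrices $A_1,\dots,A_m$ minimizes the cost
$$f(X)=\frac1m\sum_{i=1}^m\delta^2(X,A_i),\tag{1.1}$$
where $\delta$ is the affine-invariant distance. It is usually computed by Riemannian optimization [9], and Iannazzo and Porcelli [8] found the Riemannian Barzilai-Borwein (RBB) method especially effective for this task.

The RBB method meets the data only through the gradient of $f$. In a Euclidean space that gradient depends only on the mean, so the iterates carry no other information about the data. In a curved space they carry more, and we ask how much: *when do two sets of data, or two distributions, generate the same iterates?* This turns out to be the same as asking when one can replace the other in every Karcher mean.

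The closest result we know is due to Lyons [11]: in real hyperbolic space, the expected *unsquared* distance determines the distribution. We know of no corresponding study of (1.1). For this cost the answer is different, and it depends on whether the matrices are real or complex.

Our main result, Theorem 3.1, answers the question for all sizes and all distributions with finite second moment. The gradient of the Hermitian cost records only the mean of the logarithmic Cholesky pivots in each basis and, up to a constant, their total variance. The real one also records the whole law of each normalized $2\times2$ pivot block, and nothing else.

We then deduce when the matrices themselves can be recovered up to scalar factors. A finite real data set is determined among all real distributions. In contrast, a large Hermitian sample from a continuous compactly supported density has exactly the same cost as some absolutely continuous distribution.

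Our last result concerns the monotone behaviour of RBB observed, but left unexplained, in [8]. We prove it, from the second step on, for a class of unitarily invariant Hermitian distributions and, for a fixed starting point, for large samples from them. The class includes the $n\times n$ complex Wishart matrices with at least $7n/6$ degrees of freedom.

Section 2 fixes the notation. The three results are proved in Sections 3, 4 and 5, and Section 6 concludes.

## 2. Preliminaries on the Karcher cost and the pivots.

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. We write $\mathbb H_n$, $\mathcal P_n$ and $\mathcal U_n$ for the Hermitian, positive definite and unitary $n\times n$ matrices over $\mathbb F$. The metric $\langle V,W\rangle_X=\operatorname{trace}(X^{-1}VX^{-1}W)$ is invariant under congruences and has distance $\delta(X,A)=\|\log(X^{-1/2}AX^{-1/2})\|_F$, see [1]. We call $\widehat A=A/(\det A)^{1/n}$ the *shape* of $A$. Then
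$$\delta^2(X,A)=\delta^2(\widehat X,\widehat A)+\tfrac1n(\log\det X-\log\det A)^2.\tag{2.1}$$

A *distribution* is a Borel probability measure $\mu$ on $\mathcal P_n$ with $\int\delta^2(I,A)\,d\mu<\infty$. Its cost and Riemannian gradient are
$$f_\mu(X)=\int\delta^2(X,A)\,d\mu(A),\qquad g_\mu(X)=-2\int X\log(X^{-1}A)\,d\mu(A).$$
The Riemannian Hessian of $f_\mu$ is at least $2$, and the unique minimizer is the Karcher mean of $\mu$.

The function $\delta^2(X,A)=\operatorname{trace}\log^2(A^{-1/2}XA^{-1/2})$ extends holomorphically to matrices $X$ with positive definite Hermitian part. It is $O((1+\delta(I,A))^2)$ there, locally uniformly in $X$. Thus $f_\mu$ is real analytic and can be differentiated under the integral sign.

Given $X_0$ and $\alpha_0>0$, the RBB method of [8] is
$$X_{k+1}=X_k\exp(-\alpha_kX_k^{-1}g_k),\qquad \alpha_{k+1}=\frac{\langle s_k,s_k\rangle_{X_{k+1}}}{\langle s_k,y_k\rangle_{X_{k+1}}}.$$
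Here $g_k=g_\mu(X_k)$, $s_k=-\alpha_k\mathcal Tg_k$, $y_k=g_{k+1}-\mathcal Tg_k$, and $\mathcal T$ is parallel transport from $X_k$ to $X_{k+1}$. If $g_k=0$, the sequence stays at $X_k$. Note that $1/\alpha_{k+1}$ is the average second derivative of $f_\mu$ along the unit-speed geodesic from $X_k$ to $X_{k+1}$. In particular $\alpha_{k+1}\leqslant1/2$.

The variant with nonmonotone line-search, RBB-NMLS, clips the step-length to a fixed interval. It then multiplies it by powers of a fixed $\sigma\in(0,1)$ until an Armijo test on differences of cost values is passed.

Given a partition of $1,\dots,n$ into consecutive blocks, each $A\in\mathcal P_n$ factors uniquely as
$$A=T^*A^\circ T,$$
with $A^\circ$ block diagonal and $T$ block upper triangular with identity diagonal blocks. The blocks of $A^\circ$ are the successive Schur complements, and their eigenvalues lie between the extreme eigenvalues of $A$.

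When all blocks have size one, we write $A^\circ=\operatorname{diag}(e^{h_1(A)},\dots,e^{h_n(A)})$ and call $h(A)\in\mathbb R^n$ the vector of *logarithmic pivots*. When $\{j,j+1\}$ is a block, we denote the corresponding $2\times2$ *pivot block* of $A^\circ$ by $S_j(A)$. For $Q\in\mathcal U_n$ we set
$$a_\mu(Q)=\int h(Q^*AQ)\,d\mu(A),\qquad v_\mu(Q)=\int|h(Q^*AQ)-a_\mu(Q)|^2\,d\mu(A).$$

Finally, $\det(\partial)$ is the constant-coefficient operator on $\mathbb H_n$ defined by $\det(\partial)e^{\operatorname{trace}(XZ)}=(\det Z)e^{\operatorname{trace}(XZ)}$. The Cayley identity [5, Ch. VII] states that
$$\det(\partial)(\det X)^s=b(s)(\det X)^{s-1},\qquad b(s)=\prod_{j=0}^{n-1}(s+j\beta/2),\quad\beta=\dim_{\mathbb R}\mathbb F.\tag{2.2}$$

## 3. Data that generate the same iterates.

**Theorem 3.1.** *Let $\mu,\nu$ be distributions on $\mathcal P_n$. The following are equivalent.*

*(a) RBB, or RBB-NMLS, run with fixed parameters, generates the same iterates for $\mu$ and $\nu$ from every $X_0$ in a set of positive Lebesgue measure.*

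*(b) $f_\mu-f_\nu$ is a constant $\kappa$.*

*(c) For every distribution $\rho$, the distributions $(\mu+\rho)/2$ and $(\nu+\rho)/2$ have the same Karcher mean.*

*(d) $a_\mu=a_\nu$ on $\mathcal U_n$, and $v_\mu-v_\nu$ is a constant $\kappa$. If $\mathbb F=\mathbb R$, then in addition, for every $Q\in\mathcal U_n$ and $1\leqslant j<n$, the shape of $S_j(Q^*AQ)$ has the same law under $\mu$ and $\nu$.*

*The constants in (b) and (d) coincide. Under these conditions the iterates agree from every starting point.*

We call such distributions *equivalent*. Five lemmas prepare the proof. The first shows that the pivots govern the cost at infinity. It is a uniform version of the classical link between pivots and Busemann functions [2, Ch. II.10].

**Lemma 3.2.** *Fix a distribution $\mu$, a block partition and $M>0$. As $t\to\infty$,*
$$f_\mu(QXQ^*)-\int\delta^2\big(X,(Q^*AQ)^\circ\big)\,d\mu(A)\longrightarrow0,$$
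*uniformly over $Q\in\mathcal U_n$ and over block diagonal $X=\operatorname{diag}(X_1,X_2,\dots)\in\mathcal P_n$ such that $\lambda_{\max}(X_i)\leqslant e^{-t}\lambda_{\min}(X_{i+1})$ for all $i$ and $\delta(I,X)\leqslant Mt$.*

*Proof.* Let $A=T^*A^\circ T$ and $d=\delta(I,A)$. The spectra of $A$ and $A^\circ$ lie in $[e^{-d},e^d]$, so $\|T^{\pm1}\|_2\leqslant e^d$. Each off-diagonal block of $X^{1/2}T^{\pm1}X^{-1/2}$ therefore has norm at most $e^{d-t/2}$, and
$$\delta(X,T^*XT)\leqslant\eta:=2\sqrt n\log(1+ne^{d-t/2}).$$
Since $\delta(X,A^\circ)=\delta(T^*XT,A)$, the triangle inequality gives
$$|\delta^2(X,A)-\delta^2(X,A^\circ)|\leqslant\eta\,(2Mt+2d+\eta).$$
The right side is unchanged when $A$ is replaced by $Q^*AQ$, and it tends to zero for fixed $d$. It is $O((1+d)^2)$ for $t\leqslant4d$, and it is bounded for $t>4d$. Dominated convergence completes the proof. □

In the Hermitian case, the cost can be rebuilt from the pivots by an exact formula.

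**Lemma 3.3.** *Let $\mathbb F=\mathbb C$, and define $c\in\mathbb R^n$ by $c_k=\sum_{l\ne k}1/(l-k)$. With $dU$ the Haar probability measure on $\mathcal U_n$,*
$$\delta^2(I,A)=\int\big(|h(U^*AU)+c|^2-|c|^2\big)\,dU.\tag{3.1}$$
*If $X^{-1/2}U=QR$ is the QR factorization, so that $Q$ depends on $X$ and $U$, then*
$$f_\mu(X)=\int\Big(|a_\mu(Q)+h(U^*X^{-1}U)+c|^2+v_\mu(Q)-|c|^2\Big)\,dU.\tag{3.2}$$

*Proof.* By continuity we may assume that $A$ has distinct eigenvalues $x_1,\dots,x_n$. The Gelfand-Naimark formula (see [7, Ch. IV] and, in terms of pivots, [10] and [6, Sec. 1.5]) states that
$$\Pi(s)\int e^{s\cdot h(U^*AU)}\,dU=\frac{\det(x_j^{s_k+n-k})}{\det(x_j^{n-k})},\qquad\Pi(s)=\prod_{k<l}\frac{s_k-s_l+l-k}{l-k}.$$
Following the moment method of Bufetov and Gorin [3], also used in [6], apply the Laplacian in $s$ at $s=0$.

Each term of the numerator on the right is an eigenfunction with eigenvalue $\sum_j\log^2x_j$, so the right side gives $\delta^2(I,A)$. On the left, $\Pi$ is a multiple of a translated Vandermonde polynomial and hence harmonic, with $\Pi(0)=1$ and $\nabla\Pi(0)=c$. So the left side gives $\int(|h|^2+2c\cdot h)\,dU$. This proves (3.1).

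For an invertible upper triangular $R$ we have $h(R^*BR)=h(B)+h(R^*R)$. Therefore
$$h(U^*X^{-1/2}AX^{-1/2}U)=h(Q^*AQ)+h(U^*X^{-1}U).$$
Apply (3.1) to $X^{-1/2}AX^{-1/2}$ and integrate in $A$ to obtain (3.2). □

For real matrices we use a differential equation in place of (3.2). The next lemma holds over both fields. In both cases the integration variable is complex.

**Lemma 3.4.** *With $\gamma_E$ denoting Euler's constant,*
$$\det(\partial_X)\,\delta^2(X,A)=-\frac{2b'(0)}{\pi^n}\int_{\mathbb C^n}e^{-z^*Xz}\big(\log(z^*Az)+\gamma_E\big)\,dz.\tag{3.3}$$
*Moreover, $\det(\partial_X)^2\delta^2(X,A)=0$ if $\mathbb F=\mathbb C$ and $n\geqslant2$, or if $\mathbb F=\mathbb R$ and $n\geqslant3$.*

*Proof.* The inversion formula for the dilogarithm reads
$$\log^2x=2\int_0^1\big[\log(1+tx)+\log(1+t/x)\big]\frac{dt}t-\frac{\pi^2}3,\qquad x>0.$$
Summing over the eigenvalues of $X^{-1}A$ gives
$$\delta^2(X,A)=2\int_0^1\Big[\log\frac{\det(X+tA)}{\det X}+\log\frac{\det(A+tX)}{\det A}\Big]\frac{dt}t-\frac{n\pi^2}3.$$
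The integrand is smooth up to $t=0$. Differentiating (2.2) at $s=0$,
$$\det(\partial)\log\det X=\frac{b'(0)}{\det X}=\frac{b'(0)}{\pi^n}\int_{\mathbb C^n}e^{-z^*Xz}\,dz.$$
Apply this to each term, and use
$$\int_0^1(e^{-tq}-1+e^{-q/t})\frac{dt}t=-\log q-\gamma_E$$
with $q=z^*Az$. This gives (3.3).

For $X\in\mathbb H_n$ we have $z^*Xz=\operatorname{trace}(XZ)$, where $Z=zz^*$ in the complex case and $Z=\operatorname{Re}(zz^*)$ in the real case. A second application of $\det(\partial_X)$ multiplies the integrand by $\det(-Z)$. This vanishes in the stated cases, because $Z$ has rank at most one or two, respectively. □

**Lemma 3.5.** *Let $\mathbb F=\mathbb R$ and $n=2$. If $f_\mu-f_\nu$ is constant, then $\widehat A$ has the same law under $\mu$ and $\nu$.*

*Proof.* The function $\Phi(Z)=\int\log\operatorname{trace}(AZ)\,d(\mu-\nu)(A)$ is bounded and continuous on the nonzero positive semidefinite matrices. Let $\omega$ be the image of Lebesgue measure under $z\mapsto\operatorname{Re}(zz^*)$. By (3.3), the Laplace transform of $\Phi\,d\omega$ vanishes on $\mathcal P_2$, so $\Phi\,d\omega=0$. Every nonempty open subset of $\mathcal P_2$ has positive $\omega$-measure, hence $\Phi=0$ on $\mathcal P_2$.

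For $H\in\mathbb H_2$ and small $t$ it follows that
$$\int\log\Big(1+t\,\frac{\operatorname{trace}(AH)}{\operatorname{trace}A}\Big)\,d(\mu-\nu)(A)=0.\tag{3.4}$$
Expanding in $t$, we see that the bounded random matrix $A/\operatorname{trace}A$ has the same moments under $\mu$ and $\nu$. It therefore has the same law, and so does $\widehat A$. □

The last lemma is a uniqueness theorem for the equation $\det(\partial)u=0$.

**Lemma 3.6.** *Let $\mathbb F=\mathbb R$ and $n\geqslant3$. Let $u$ be smooth on $\mathcal P_n$ and depend only on the shape. If $\det(\partial)u=0$ and $u(X)\to0$ as $\operatorname{cond}(X)\to\infty$, then $u=0$.*

*Proof.* Define
$$D_sw=(\det X)^{1-s}\det(\partial)\big((\det X)^sw\big)=\sum_{j=0}^ns^jD^{(j)}w.$$
The operators $D^{(j)}$ commute with congruences. Also $D^{(0)}u=0$ and $D_s1=b(s)$.

We first regularize $u$. Convolution with a smooth, compactly supported radial kernel commutes with invariant differential operators [7, Ch. II]. It therefore preserves the hypotheses, and such convolutions approximate $u$. So we may assume that all covariant derivatives of $u$ are bounded and tend to zero as $\operatorname{cond}(X)\to\infty$. The same then holds for each $D^{(j)}u$. Convolving indicators of balls in the same way gives cutoffs $\chi_R\in C_c^\infty(\mathcal P_n)$, eventually equal to $1$ on each compact set, with covariant derivatives bounded uniformly in $R$.

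Every $w\in C_c^\infty(\mathbb H_n)$ satisfies
$$w(X)=\pi^{-n}\int_{\mathbb R^{n\times2}}(\det(\partial)w)(X-WW^T)\,dW.$$
This is the classical Riesz fundamental solution [5, Ch. VII]. It follows by Laplace transformation from $\pi^{-n}\int e^{-\operatorname{trace}(YWW^T)}dW=1/\det Y$.

Take $w=(\det X)^s\chi_Ru$, with $0<s\leqslant1$, and evaluate at $X=I$. The weight $\det(I-WW^T)^{s-1}$ is integrable on $\|W\|_2<1$. Indeed, it equals $((1-x)(1-y))^{s-1}$ in terms of the squared singular values $x,y$ of $W$, whose density is proportional to $|x-y|(xy)^{(n-3)/2}$. Letting $R\to\infty$, we obtain
$$u(I)=\int_{\|W\|_2<1}\frac{(D_su)(I-WW^T)}{b(s)}\,dp_s(W),\qquad dp_s=\frac{b(s)}{\pi^n}\det(I-WW^T)^{s-1}dW.\tag{3.5}$$
The same computation with $u=1$ shows that $p_s$ is a probability measure.

Since $D^{(0)}u=0$ and $b$ has a simple zero at $0$, the function $D_su/b(s)$ is bounded and tends to zero as $\operatorname{cond}(X)\to\infty$, uniformly in $s\in(0,1]$.

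Since $n\geqslant3$, the largest eigenvalue of $I-WW^T$ is $1$. On the set where its condition number is at most $K$, its determinant is thus at least $K^{-2}$. The $p_s$-measure of this set is $O(K^2b(s))$, which tends to zero with $s$. Hence (3.5) gives $u(I)=0$. The hypotheses are invariant under congruences, so $u=0$. □

*Proof (of Theorem 3.1).* If (b) holds, the gradients and all differences of cost values coincide. This gives (c), and it gives (a) for every starting point.

*(a) implies (b).* The exponential map is injective, so equality of the first iterates gives $g_\mu(X_0)=\sigma^jg_\nu(X_0)$ for some integer $j$, with $j=0$ for RBB. One value of $j$ occurs on a set of positive measure, and then everywhere by analyticity. So $f_\mu-\sigma^jf_\nu$ is constant. Both costs grow like $nt^2$ along $X=e^tI$, which forces $j=0$.

*(c) implies (b).* Given $X$, let $\rho$ be the point mass at $X\exp(X^{-1}g_\mu(X)/2)$. Then $g_\rho(X)=-g_\mu(X)$, so $X$ is the Karcher mean of $(\mu+\rho)/2$. By (c) it is also that of $(\nu+\rho)/2$, whence $g_\nu(X)=g_\mu(X)$.

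*(b) implies (d).* Let $\xi\in\mathbb R^n$ satisfy $\xi_{k+1}-\xi_k\geqslant2$ for all $k$. By Lemma 3.2,
$$f_\mu\big(Q\operatorname{diag}(e^{t\xi})Q^*\big)=|t\xi-a_\mu(Q)|^2+v_\mu(Q)+o(1),$$
and similarly for $\nu$. Such vectors $\xi$ span $\mathbb R^n$. Comparing the linear terms gives $a_\mu(Q)=a_\nu(Q)$, and comparing the constant terms then gives $v_\mu(Q)-v_\nu(Q)=\kappa$.

In the real case, take instead $\xi_j=\xi_{j+1}$, and put $e^{t\xi_j}Y$ in the block $\{j,j+1\}$, where $Y\in\mathcal P_2$ has determinant one. By (2.1), the integrand in Lemma 3.2 is $\delta^2(Y,\widehat{S_j})$ plus terms independent of $Y$. Compare two choices of $Y$ and let $t\to\infty$. We find that
$$\int\delta^2\big(Y,\widehat{S_j(Q^*AQ)}\big)\,d(\mu-\nu)(A)$$
does not depend on $Y$. By (2.1) this remains true without the restriction $\det Y=1$, and Lemma 3.5 shows that the two laws of $\widehat{S_j}$ agree.

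*(d) implies (b).* For $\mathbb F=\mathbb C$ this follows from (3.2). For $\mathbb F=\mathbb R$ we use induction on $n$. Since $\log\det A=\sum_kh_k(A)$, the means of $\log\det A$ agree.

If $n\leqslant2$, the laws of the shapes agree too. Then $f_\mu-f_\nu$ is constant by (2.1), and the constant is $\kappa$ by the implication just proved.

Let $n\geqslant3$ and $u=f_\mu-f_\nu-\kappa$. By (2.1), $u$ depends only on the shape. We check the other two hypotheses of Lemma 3.6.

Given $z\in\mathbb C^n\setminus\{0\}$, choose an orthogonal $Q$ whose first two columns span a plane containing $\operatorname{Re}z$ and $\operatorname{Im}z$. Let $\zeta\in\mathbb C^2$ contain the first two entries of $Q^Tz$. Then
$$\log(z^*Az)=\tfrac12(h_1+h_2)(Q^TAQ)+\log\big(\zeta^*\widehat{S_1(Q^TAQ)}\zeta\big).$$
By (d), this has the same mean under $\mu$ and $\nu$. Hence (3.3) gives $\det(\partial)u=0$.

Next let $\det X=1$. Order the eigenvalues of $X$ increasingly, and split them at the largest gap $t$ between consecutive logarithms, so that $X=Q\operatorname{diag}(X_1,X_2)Q^T$. Then $\delta(I,X)\leqslant n^{3/2}t$, and $t\to\infty$ as $\operatorname{cond}(X)\to\infty$. For $i=1,2$, let $\mu_i,\nu_i$ be the laws of the block $A_i$ of $(Q^TAQ)^\circ=\operatorname{diag}(A_1,A_2)$. Lemma 3.2 gives, uniformly,
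$$u(X)=(f_{\mu_1}-f_{\nu_1})(X_1)+(f_{\mu_2}-f_{\nu_2})(X_2)-\kappa+o(1).\tag{3.6}$$

In the basis $Q\operatorname{diag}(Q_1,Q_2)$, the pivots of $A$ are those of $Q_1^TA_1Q_1$ followed by those of $Q_2^TA_2Q_2$. The same holds for the $2\times2$ pivot blocks lying within either part. So each pair $\mu_i,\nu_i$ inherits the conditions in (d) on means and shapes. Moreover,
$$(v_{\mu_1}-v_{\nu_1})(Q_1)+(v_{\mu_2}-v_{\nu_2})(Q_2)=\kappa$$
for all $Q_1,Q_2$. The two summands are therefore constants $\kappa_1,\kappa_2$ with sum $\kappa$. By induction $f_{\mu_i}-f_{\nu_i}=\kappa_i$, and (3.6) gives $u(X)\to0$. Lemma 3.6 now yields $u=0$. □

## 4. Recovering the data from the cost.

By (2.1), the gradient sees the determinants of the data only through the mean of their logarithms. What one may hope to recover is the law of the shape. We say that $\mu$ is *determined* if every equivalent distribution on $\mathcal P_n$, over the same field, gives the same law to $\widehat A$.

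**Theorem 4.1.** *Let $n\geqslant2$.*

*(i) Two equivalent distributions, each with finitely many shapes, have the same shapes with the same weights.*

*(ii) A distribution is determined in each of these cases: $\mathbb F=\mathbb R$ and $n=2$; $\mathbb F=\mathbb R$ and its support is finite; one congruence diagonalizes all matrices in its support.*

*(iii) Let $\mathbb F=\mathbb C$ or $n\geqslant3$. A distribution that dominates a positive multiple of Lebesgue measure on a nonempty open set is not determined.*

*(iv) Let $\mathbb F=\mathbb C$, and let $A_1,A_2,\dots$ be independent samples from a distribution with a continuous density, compactly supported in $\mathcal P_n$. Almost surely, for all large $m$, the cost (1.1) equals that of a distribution with a bounded, compactly supported density.*

*Proof.* For equivalent $\mu,\nu$, the first pivot and the sum of the pivots give
$$\int\log(z^*Az)\,d(\mu-\nu)=0\quad(z\in\mathbb F^n\setminus\{0\}),\qquad\int\log\det A\,d(\mu-\nu)=0.\tag{4.1}$$

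(i) Let $B_1,\dots,B_N$ be the distinct shapes occurring in either distribution, and let $w_i$ be the differences of their weights. Generic $x,y\in\mathbb F^n$ are independent and make the ratios $x^*B_ix/y^*B_iy$ distinct. The positive real quadratics $q_i(t)=(x+ty)^*B_i(x+ty)$ are then pairwise nonproportional, so no two share a complex root. By (4.1), $\sum_iw_iq_i'/q_i=0$. Taking residues gives $w_i=0$.

(ii) The first case is Lemma 3.5.

In the second case, suppose that $\mu$ has $m$ shapes and that $\nu$ is equivalent to it. If the support of $\nu$ contained $m+1$ distinct shapes, their restrictions to a generic plane would be pairwise nonproportional, as in (i). The corresponding law of $\widehat{S_1}$ would have at least $m+1$ support points under $\nu$ and at most $m$ under $\mu$, contradicting Theorem 3.1(d). So (i) applies.

In the third case we may assume that $\mu$ is carried by diagonal matrices. By (4.1),
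$$\int\Big(\sum_k\log A_{kk}-\log\det A\Big)\,d\nu=0.$$
The equality case of Hadamard's inequality shows that $\nu$ is also carried by diagonal matrices. Then (4.1) gives (3.4) for all diagonal $H$, and the moment argument of Lemma 3.5 applies.

(iii) Take $A_0$ in the open set and an invertible $E\in\mathbb H_n$ with $\operatorname{trace}(EA_0)=0$. The bounded function $u(A)=(\operatorname{trace}(EA)/\operatorname{trace}A)^{2n}$ depends only on the shape, and
$$\det(\partial)^2u(A_0)=(2n)!\,\frac{(\det E)^2}{(\operatorname{trace}A_0)^{2n}}>0.$$
Let $\varphi\geqslant0$ be a nonzero smooth function supported close to $A_0$. For small $\varepsilon>0$, the measure $\nu=\mu+\varepsilon(\det(\partial)^2\varphi)\,dA$ is a distribution. Integration by parts, Lemma 3.4 and the symmetry of $\delta$ give $f_\nu=f_\mu$. However, $\int u\,d\nu>\int u\,d\mu$.

(iv) We use a sweeping argument from potential theory. Let $L$ be the Laplace-Beltrami operator. Triangular congruences act transitively on $\mathcal P_n$ and multiply $e^{s\cdot h}$ by constants. Hence $Le^{s\cdot h}=\chi(s)e^{s\cdot h}$, where $\chi$ is a polynomial with $\chi(0)=0$. Differentiating in $s$ shows that $L^3$ annihilates all polynomials of degree at most two in $h$. By (3.1) and invariance,
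$$L^3\delta^2(X,\cdot)=0\qquad\text{for every }X.$$
Let $\mathcal V$ be the space of smooth solutions of $L^3u=0$ on $\mathcal P_n$. Write $\mu$ for the sampled distribution and $\mu_m$ for the empirical one. It suffices to find a nonnegative, bounded, compactly supported density that integrates every $u\in\mathcal V$ as $\mu_m$ does.

Choose $A_0$ and $0<r<R$ such that, with $d=\delta(A_0,\cdot)$, the density of $\mu$ is positive on $\{d\leqslant r\}$ and supported in $\{d<R\}$. Put $\tau=(R+2)^2-d^2$. Let $\varphi=e^{-\lambda/\tau}$ where $\tau>0$, and $\varphi=0$ elsewhere. Uniformly for $\tau>0$ and $\lambda\geqslant1$,
$$L^3\varphi=\varphi\big(\lambda^6\tau^{-12}(2d)^6+O(\lambda^5\tau^{-11})\big).$$
For large $\lambda$ this is positive on $\{r\leqslant d<R+2\}$. So for small $\varepsilon>0$, the measure $\nu_0=\mu+\varepsilon L^3\varphi\,d\mathrm{vol}$ is a distribution agreeing with $\mu$ on $\mathcal V$. Its density has a positive lower bound on the shell $\Sigma=\{R<d<R+1\}$.

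We claim that
$$\|u\|_{C^1(\{d\leqslant R\})}\leqslant C\|u\|_{L^1(\Sigma)},\qquad u\in\mathcal V.\tag{4.2}$$
Take a cutoff $\eta$ equal to $1$ near $\{d\leqslant R\}$ and compactly supported in $\{d<R+1\}$. Functions $w$ with compact support in this ball satisfy $\|w\|_{C^1}\leqslant C\|Lw\|_\infty$. Three applications give $\|\eta u\|_{C^1}\leqslant C\|L^3(\eta u)\|_\infty$. The function $L^3(\eta u)$ is supported in a fixed compact subset of $\Sigma$, where interior elliptic estimates bound it by $C\|u\|_{L^1(\Sigma)}$. This proves (4.2).

Almost surely, the $1$-Wasserstein distance $\varepsilon_m$ between $\mu_m$ and $\mu$ tends to zero. By (4.2),
$$\Big|\int u\,d(\mu_m-\mu)\Big|\leqslant C\varepsilon_m\|u\|_{L^1(\Sigma)},\qquad u\in\mathcal V.$$
By the Hahn-Banach theorem, this functional is integration against some $q_m\in L^\infty(\Sigma)$ with $\|q_m\|_\infty\leqslant C\varepsilon_m$. For large $m$, the measure $\nu_0+q_m\,d\mathrm{vol}$ is nonnegative and has the required properties. □

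## 5. The RBB method on unitarily invariant data.

Throughout this section $\mathbb F=\mathbb C$, and $\mu$ is invariant under $A\mapsto U^*AU$ for every unitary $U$. Then $a_\mu=(a_1,\dots,a_n)$ and $v_\mu$ are constant. Expanding the square in (3.2) and using (3.1), we obtain
$$f_\mu(X)=f_\mu(I)+\delta^2(I,X)+2\int a_\mu\cdot h(U^*X^{-1}U)\,dU.\tag{5.1}$$
Thus the RBB iterates depend on $\mu$ only through the $n$ numbers $a_k$.

These numbers are nonincreasing. Indeed, the $(k+1)$st pivot is at most the lower diagonal entry of $S_k$, and that entry becomes the $k$th pivot when basis vectors $k$ and $k+1$ are exchanged. We set
$$\theta=a_1-a_n\geqslant0.$$

Strong convexity alone does not make the Barzilai-Borwein method converge [4]. A Hessian condition number below $2$ does, by a well-known argument (see [12] for quadratics). For $n\geqslant2$ the Hessian of the Karcher cost is unbounded on $\mathcal P_n$, but (5.1) provides a global bound in the directions that the iterates actually use.

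**Theorem 5.1.** *Let $\mu$ be a unitarily invariant distribution with $\theta<2$ and Karcher mean $G$. Fix any $X_0\in\mathcal P_n$ and $\alpha_0>0$.*

*(i) Until termination, the RBB iterates without line-search satisfy, for $k\geqslant1$,*
$$\delta(X_{k+1},G)\leqslant\frac\theta2\,\delta(X_k,G),\qquad f_\mu(X_{k+1})\leqslant f_\mu(X_k)-\frac{2-\theta}4\,\alpha_k\|g_k\|_{X_k}^2.$$

*(ii) Let $A_1,A_2,\dots$ be independent samples from $\mu$. Almost surely, for all large $m$, RBB applied to (1.1) converges to the Karcher mean $G_m$ of $A_1,\dots,A_m$. Until termination, each step with $k\geqslant1$ decreases both the cost and the distance $\delta$ to $G_m$.*

*Proof.* (i) By invariance, $G$ is scalar and we may take $X_0$ diagonal. Invariance under diagonal unitary matrices shows that the gradient at a diagonal matrix is diagonal. So RBB is the Euclidean Barzilai-Borwein method for $F(x)=f_\mu(\operatorname{diag}(e^x))$.

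Let $U_k$ contain the first $k$ columns of $U$. Summation by parts in (5.1) gives, up to an affine function,
$$F(x)=|x|^2+2\sum_{k=1}^{n-1}(a_k-a_{k+1})\int\log\det\big(U_k^*\operatorname{diag}(e^{-x})U_k\big)\,dU.$$
Let $P$ be the orthogonal projector onto the range of $\operatorname{diag}(e^{-x/2})U_k$, and let $\Xi=\operatorname{diag}(\xi)$. The second derivative of the integrand in the direction $\xi$ is
$$\operatorname{trace}(P\Xi^2)-\operatorname{trace}(P\Xi P\Xi)=\|(I-P)\Xi P\|_F^2\in\big[0,\tfrac12|\xi|^2\big].$$
The upper bound holds because this off-diagonal block occurs twice in $\Xi$. Hence
$$2I\preceq\nabla^2F\preceq(2+\theta)I\quad\text{on }\mathbb R^n,\tag{5.2}$$
and $\alpha_k\in[1/(2+\theta),1/2]$ for $k\geqslant1$.

Let $x_*$ minimize $F$. Then $x_{k+1}-x_*=(I-\alpha_k\overline H)(x_k-x_*)$, where $\overline H$ is an average of Hessians, and $\|I-\alpha_k\overline H\|_2\leqslant\theta/2$. This is the first inequality. The second follows from Taylor's formula, since $1-\alpha_k(2+\theta)/2\geqslant(2-\theta)/4$.

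(ii) By the strong law of large numbers, the holomorphic bound of Section 2 and Vitali's theorem, the sample costs almost surely converge to $f_\mu$ with all derivatives on compact sets. By strong convexity, $G_m\to G$. Every tangent vector at the scalar matrix $G$ is diagonal in some basis, so (5.2) bounds the full Hessian of $f_\mu$ at $G$.

Fix $\theta'\in(\theta,2)$ and put $J=[1/(2+\theta'),1/2]$. There is $r>0$ such that, for large $m$, two properties hold on the ball $\mathcal B_m$ of radius $r$ about $G_m$:

- The sample Hessian has spectrum in $[2,2+\theta']$.
- Every gradient step with step-length in $J$ reduces the distance to $G_m$ by a fixed factor less than $1$.

The second property holds because the differential of the step map at $G_m$ has norm at most $\theta'/2$, and its second derivatives are uniformly bounded.

Such a step stays in the convex ball $\mathcal B_m$. It therefore decreases the cost and produces a new step-length in $J$. So the assertion holds from any index at which $(X_k,\alpha_k)\in\mathcal B_m\times J$.

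If $X_0=G$, the first two points of the sample run lie in $\mathcal B_m$ for large $m$, and $k=1$ is such an index. Otherwise, let $k_0\geqslant1$ be the first index at which the run for $\mu$ is within $r/2$ of $G$. Its earlier gradients are nonzero, so the sample iterates and step-lengths through index $k_0$ converge to those for $\mu$. For large $m$, the sample run then has $(X_{k_0},\alpha_{k_0})\in\mathcal B_m\times J$, since $\alpha_{k_0}\leqslant1/2$ always holds. The finitely many strict decreases for $1\leqslant k<k_0$ persist by continuity. □

### 5.1. Wishart data.

Let $A=WW^*$, where $W$ is an $n\times p$ standard complex Gaussian matrix and $p\geqslant n\geqslant2$. By Bartlett's decomposition, the $k$th pivot has the Gamma$(p-k+1)$ law. Thus $a_k=\psi(p-k+1)$, where $\psi$ is the digamma function, and
$$\theta=\sum_{j=p-n+1}^{p-1}\frac1j.$$
If $p\geqslant7n/6$, then $\theta<\log\frac p{p-n}\leqslant\log7<2$. Theorem 5.1 therefore applies in every size, although the condition numbers of the data are unbounded.

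The case $n=2$ also gives an explicit pair of equivalent distributions. A uniformly rotated matrix with eigenvalues $e^{\tau\pm r}$ has its first pivot uniformly distributed between them. Its mean logarithmic pivots are consequently $\tau\pm(r\coth r-1)$. Choose
$$\tau=\frac{\psi(p)+\psi(p-1)}2,\qquad r\coth r=1+\frac1{2(p-1)}.$$
By Theorem 3.1, this distribution, whose matrices all have the same eigenvalues, generates exactly the same RBB iterates as the Wishart distribution, from every starting point.

## 6. Conclusions.

We have described exactly what the RBB iterates for the Karcher mean record about a distribution with finite second moment. For Hermitian matrices it is the mean and, up to a constant, the total variance of the logarithmic pivots in every basis. For real matrices it includes the laws of the normalized $2\times2$ pivot blocks as well.

The resulting formula for the Hermitian cost gives monotone convergence after the first step for unitarily invariant data with $\theta<2$, and for large samples of such data. We do not claim that the threshold $2$ is sharp, and the required sample size may depend on the starting point. Real data and small samples, such as those tested in [8], are not covered by Theorem 5.1.
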